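# The asymptotic minimax error of learning from different domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier trained mostly on a *source* domain and used on a *target* domain pays for the difference between them. The standard bound on this cost, due to Ben-David et al. (2010), involves the divergence $\Delta=\frac12d_{\mathcal H\Delta\mathcal H}$ and the combined error $\lambda$ of the best hypothesis for both domains. We study two questions that it leaves open. What is the smallest target error that any learner can guarantee in these terms? And how much of that error can unlabeled data remove?

For the first question we give a learner, unaware of $\lambda$ and $\Delta$, whose error has the optimal order for all sample sizes. In the regime that motivates adaptation, where source labels are plentiful and target labels are scarce, it is asymptotically exact. For small $\lambda+\Delta$ and large VC dimension $d$, the minimax excess error is $(1+o(1))(2\lambda+\Delta+\Psi)$, where $\Psi\in[0,\Delta/2]$ is explicit.

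The term $\Psi$ answers the second question. It depends on the number $u$ of source inputs, labeled or not, and equals $\min\{\Delta/2,(d/u)\ln(u/d)\}$ when $\lambda=0$. Unlabeled target data does not change the formula.

**Keywords** Domain adaptation · Transfer learning · Minimax bounds · Voting classifiers

## 1 Introduction

Labeled examples are often abundant for one population and rare for the population we care about. A diagnostic rule, for instance, may be built from the records of a large hospital and then used at a small clinic. The clinic would like to know how much accuracy it loses, and whether further records, labeled or unlabeled, would recover it.

Ben-David et al. (2010, Theorem 3) analyze the hypothesis that minimizes $\alpha$ times the empirical target error plus $1-\alpha$ times the empirical source error. With $m_S$ source labels and $m_T$ target labels, they bound its excess target error by

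$$C\sqrt{\Big(\frac{\alpha^2}{m_T}+\frac{(1-\alpha)^2}{m_S}\Big)\Big(d\ln(m_S+m_T)+\ln\frac1\delta\Big)}+2(1-\alpha)(\lambda+\Delta),\tag{1}$$

with $\Delta$ replaced by an upper estimate from unlabeled data. We determine the best bound of this kind.

Write $k=d+\ln(1/\delta)$, and let $\epsilon_T^*$ be the best target error in the class. Our main result is that for every $\gamma\in(0,1]$ a single learner has excess target error at most

$$\min\Big\{C\sqrt{\frac{\epsilon_T^*k}{m_T}}+\frac{Ck}{m_T},\quad(1+\gamma)(2\lambda+\Delta+\Psi)+\frac{C_\gamma k}{m_S}\Big\},\tag{2}$$

and that no learner can improve on $2\lambda+\Delta+\Psi$ to first order. The term $\Psi$ is the price of not knowing the source input distribution. It contains the only logarithm of a sample size in (2), and it never exceeds $\Delta/2$. The optimal coefficient of $\Delta$ therefore moves from $3/2$ to $1$ as source inputs accumulate, and we identify the whole transition.

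Sections 2 and 3 cover earlier work and the model. Section 4 bounds the target error of a vote through the errors that its voters share. Section 5 constructs the voters and proves (2). Section 6 gives the matching lower bounds, and Sect. 7 lists open problems.

## 2 Related work

Mansour et al. (2009) extend the divergence to general losses, Zhang et al. (2020) localize it, and Awasthi et al. (2023) allow a separate weight for each example. Hanneke and Kpotufe (2019, 2024) give adaptive rates in terms of transfer exponents and moduli of transfer, which can be much smaller than $\lambda+\Delta$ for particular domains. The last step of our learner, which keeps a source predictor unless target data rejects it, follows their approach.

In terms of $\lambda$ and $\Delta$, the best earlier guarantee we know combines this approach with relative deviation bounds. Its source term is

$$\epsilon_S^*+\lambda+\Delta+C\big(\sqrt{\epsilon_S^*\rho_0}+\rho_0\big),\qquad\rho_0=\frac{d\ln(m_S/d)+\ln(1/\delta)}{m_S},\tag{3}$$

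where $\epsilon_S^*\le\lambda$ is the best source error in the class. The order of (2) was thus available up to logarithms, but (3) can exceed the minimax error by an unbounded factor. Learners that output a member of the class cannot avoid this logarithm even when the domains coincide (Bousquet et al. 2020), so tuning $\alpha$ in (1) cannot remove it. Stavropoulos (2026) removes $\epsilon_S^*$ from bounds like (3) by using a discrepancy that depends on the learned predictor. Our lower bound shows that this is impossible with $\Delta$.

For a single domain, optimal rates are due to Hanneke (2016) in the realizable case and to Mathiasen et al. (2026) in general. We use the latter learner as a subroutine, and the first entry of (2) is their rate. Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026) analyze votes of independent consistent hypotheses through their common errors. The first step in the proof of our Theorem 1 adapts the conditional moment argument of Rawal and Zhivotovskiy. The identity linking common errors to disagreement is familiar from PAC-Bayesian domain adaptation (Germain et al. 2016).

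Our lower bound builds on the coupon collector constructions of Auer and Ortner (2007) and Bousquet et al. (2020), and on the truncated second moment method (Ingster and Suslina 2003). To our knowledge the formula $2\lambda+\Delta+\Psi$ is new as both an upper and a lower bound, as are the clustering argument and the training criterion that attain it.

## 3 The model

The source and target domains are distributions $P_S$ and $P_T$ on $\mathcal Z=\mathcal X\times\{0,1\}$, with input marginals $\mathcal D_S$ and $\mathcal D_T$. We write $PF$ for the expectation of $F$ under $P$. A *predictor* is a map $f:\mathcal X\to[0,1]$, read as the probability of predicting 1. Its loss is $\ell_f(x,y)=|f(x)-y|$, and its errors are $\epsilon_S(f)=P_S\ell_f$ and $\epsilon_T(f)=P_T\ell_f$.

The class $\mathcal H$ consists of $\{0,1\}$-valued hypotheses and has VC dimension at most $d$, where $d\ge1$. Let $\epsilon_S(g,g')$ and $\epsilon_T(g,g')$ be the probabilities that $g$ and $g'$ disagree, and let $\epsilon_S^*$ and $\epsilon_T^*$ be the smallest errors in $\mathcal H$. Define

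$$\Delta=\sup_{g,g'\in\mathcal H}|\epsilon_S(g,g')-\epsilon_T(g,g')|,\qquad\lambda=\min_{h\in\mathcal H}\,\{\epsilon_S(h)+\epsilon_T(h)\}.$$

The learner receives $m_S$ labeled source examples, $m_T$ labeled target examples, and $m'\ge0$ unlabeled examples from each domain, all independent. We put

$$k=d+\ln\frac1\delta,\qquad u=\max\{m_S+m',3d\},\qquad\rho=\frac du\ln\frac ud.$$

The letter $C$ denotes universal constants, which may change from line to line. A subscripted constant depends only on its subscript. As usual, we assume measurability and that minimum errors are attained.

## 4 A bound relating source and target overlaps

A vote is generally not in $\mathcal H$, so $\Delta$ does not relate its source error to its target error. We work instead with pairs of voters.

### 4.1 The overlap of two hypotheses

**Definition 1** The source *overlap* of $g,g'\in\mathcal H$ is $J_S(g,g')=P_S(\ell_g\ell_{g'})$, the probability that both err. The target overlap $J_T$ is defined likewise.

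**Lemma 1** *For all $g,g'\in\mathcal H$,*
$$J_T(g,g')\le J_S(g,g')+\lambda+\Delta+\tfrac12\min\{\Delta,\epsilon_S(g,g')\}.$$

*Proof* In either domain, $2J(g,g')=\epsilon(g)+\epsilon(g')-\epsilon(g,g')$. If $h^*$ attains $\lambda$, then
$$\epsilon_T(g)\le\epsilon_T(h^*)+\epsilon_S(g,h^*)+\Delta\le\epsilon_S(g)+\lambda+\Delta,$$
and the same holds for $g'$. Finally, $\epsilon_T(g,g')\ge\max\{0,\epsilon_S(g,g')-\Delta\}$. □

### 4.2 Bounding the error of a vote using overlaps

Bounding a majority vote by the average overlap of its voters loses a constant factor. We avoid this loss by trimming the vote and by controlling overlaps within rare groups of voters.

**Definition 2** For $B\ge7$, the *trimmed vote* of $h_1,\dots,h_B$ is the predictor $(\sum_ih_i(x)-3)/(B-6)$, clipped to $[0,1]$.

**Definition 3** Let $a,b>0$. A distribution $\mu$ on $\mathcal H$ is *$(a,b)$-spread* if every $G\subseteq\mathcal H$ with $\mu(G)>0$ satisfies
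$$\mathrm E\,J_T(g,g')\le a+b\ln\frac1{\mu(G)},$$
where $g$ and $g'$ are drawn independently from $\mu(\cdot\mid G)$.

We need the following result. It also applies to the loss class $\{\ell_g\}$, which has the same VC dimension as $\mathcal H$.

**Proposition 1** (Haussler 1995) *Under any probability measure, an $\varepsilon$-separated subset in $L_1$ of a class of VC dimension at most $d$ has at most $e(d+1)(2e/\varepsilon)^d$ elements, for $\varepsilon\in(0,1]$.*

**Theorem 1** *Let $\bar h$ be the trimmed vote of $B$ independent draws from an $(a,b)$-spread distribution $\mu$. With probability at least $1-\delta$,*
$$\epsilon_T(\bar h)\le\frac{B+1}{B-6}\,a+Cbk\ln B.$$

*Proof* We first show that few points are misclassified by three voters. Let $q=\lceil\ln(2B^3/\delta)\rceil$. Let $W_j(z_1,\dots,z_j)$ be the $\mu$-probability of erring on all of $z_1,\dots,z_j$, with $W_0=1$.

Fix $z_1,\dots,z_{j-1}$ with $W_{j-1}>0$, and let $G$ be the set of hypotheses that err on all of them. Then $W_j=W_{j-1}w(z_j)$, where $w=\mathrm E[\ell_g\mid g\in G]$. The left side in Definition 3 equals $P_Tw^2$. So for $\theta\ge2$,
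$$\int W_j^\theta\,dP_T(z_j)\le W_{j-1}^\theta\Big(a+b\ln\frac1{W_{j-1}}\Big)\le(a+bq)\,W_{j-1}^{\theta-1/q},$$
using $\ln(1/W)\le qW^{-1/q}$. The outer inequality also holds when $W_{j-1}=0$. Applying it $q$ times, starting from $\theta=3$, gives
$$\mathrm E\big[(P_T(\ell_{h_1}\ell_{h_2}\ell_{h_3}))^q\big]=\int W_q^3\,dP_T^q\le(a+bq)^q.$$
By Markov's inequality and a union bound over triples, with probability at least $1-\delta/2$ the set on which three or more voters err has target mass at most $M=B^3(a+bq)$.

Next fix any $R\subseteq\mathcal Z$ with $0<P_T(R)\le M$. Apply Proposition 1 under $P_T(\cdot\mid R)$. It yields a partition of $\mathcal H$ into $Q$ clusters, with $\ln Q\le Cd\ln B$, such that $P_T(1_R|\ell_g-\ell_{g'}|)\le M/B^4$ within each cluster. Put
$$s=a+M/B^4+b\ln(2BQ/\delta).$$
We claim that
$$\mu\{g:P_T(1_R\ell_g)>s\}\le\frac\delta{2B}.\tag{4}$$
Otherwise this set meets some cluster in a set $G$ with $\mu(G)>\delta/(2BQ)$. All $g,g'\in G$ then satisfy
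$$J_T(g,g')\ge P_T(1_R\ell_g)-M/B^4>a+b\ln(2BQ/\delta),$$
which contradicts Definition 3. Inequality (4) is trivial when $P_T(R)=0$.

Now let $R_i$ be the set on which at least three of $h_1,\dots,h_{i-1}$ err. It is independent of $h_i$. By the first step and (4), with probability at least $1-\delta$ we have $P_T(1_{R_i}\ell_{h_i})\le s$ for all $i$. If exactly $j$ voters err at $z$, then $\ell_{\bar h}(z)\le(j-3)_+/(B-6)$ and $(j-3)_+=\sum_i1_{R_i}(z)\ell_{h_i}(z)$. Hence $\epsilon_T(\bar h)\le Bs/(B-6)$. Since $s\le(1+1/B)a+Cbk\ln B$, the theorem follows. □

## 5 A learning bound combining labeled and unlabeled data

By Theorem 1, it remains to train voters with the smallest possible $a$. Lemma 1 shows that this requires control of both their overlap and their disagreement on the source.

### 5.1 The cost of an unknown source distribution

**Definition 4** For $0\le t\le v$ let $K(t,v)=v-t-t\ln(v/t)$, with $K(0,v)=v$. Let $\varphi(t,\rho)$ be the unique $v\ge t$ with $K(t,v)=\rho$, and set
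$$\Psi(\lambda,\Delta,\rho)=\max_{0\le t\le\lambda}\big[\min\{\Delta/2,\varphi(t,\rho)\}-t\big].$$

The function $K$ is the Kullback-Leibler divergence between Poisson distributions. Informally, $\varphi(t,\rho)$ is the largest true mass that a set from a class of VC dimension $d$ can have when its observed mass is $t$. Clearly $0\le\Psi\le\Delta/2$, and $\Psi$ is nondecreasing in each argument.

**Lemma 2** *We have*
$$\varphi(t,\rho)=\inf_{\theta>0}\frac{\theta t+\rho}{1-e^{-\theta}}.$$
*In particular $\varphi$ is concave, nondecreasing and positively homogeneous, and $\varphi(t,\rho)-t$ is nondecreasing in $t$. For $\kappa\in(0,1]$ and $\eta\ge0$,*
$$\varphi(t+\eta,\rho+\eta)\le(1+\kappa)\varphi(t,\rho)+4\eta/\kappa.$$

*Proof* See Appendix. □

The next lemma obtains a sharp constant from a large ghost sample, a device of Devroye (1982).

**Lemma 3** *Let $\hat\epsilon_U$ denote disagreement on a sample $U$ of $N\ge d$ points from $\mathcal D_S$. Let $B$ be a positive integer and $\rho'=[d\ln(e(B+1)N/d)+\frac12\ln(2/\delta)]/N$. With probability at least $1-\delta$, all $g,g'\in\mathcal H$ satisfy*
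$$\tfrac12\epsilon_S(g,g')\le(1+1/B)\,\varphi\big(\tfrac12\hat\epsilon_U(g,g'),\rho'\big)+1/N.$$

*Proof* See Appendix. □

### 5.2 The learner

We use two known results.

**Proposition 2** (Mathiasen et al. 2026, Theorem 1) *There is a learner that, from $n$ examples of any distribution on which $\mathcal H$ has minimum error $\epsilon^*$, returns a $\{0,1\}$-valued predictor with error at most $\epsilon^*+C\sqrt{\epsilon^*k/n}+Ck/n$, with probability at least $1-\delta$.*

**Lemma 4** *Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, and let $w$ be a fixed $[0,1]$-valued function. Let $\hat P$ be the empirical measure of $n$ independent draws from $P$, and put $Z_w=\sup_{F\in\mathcal G}|(\hat P-P)(wF)|$. For $\nu\in(0,1]$ and $s\ge0$, with probability at least $1-e^{-s}$,*
$$Z_w\le\nu Pw^2+\frac{C(d+s)}{\nu n}.$$
*The same bound holds for $\mathrm E[Z_w\mid A]$ whenever $\Pr[A]\ge e^{-s}$.*

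*Proof* See Appendix. □

Fix $\gamma\in(0,1]$, and let $B=\lceil20/\gamma\rceil$ and $n=\lfloor m_S/(B(B+2))\rfloor$. Take disjoint blocks $S',S'',S_1,\dots,S_B$ of $n$ labeled source examples each. Let $U$ contain all remaining source inputs, including the unlabeled ones, and let $N=|U|$. The learner has four steps.

1. Run the learner of Proposition 2 on $S'$ to obtain a pilot classifier $f$. For a function $F$ on $\mathcal Z$, define
$$\tilde PF=\frac1N\sum_{x\in U}F(x,f(x))+\frac1n\sum_{(x,y)\in S''}\big[F(x,y)-F(x,f(x))\big].$$
This is the difference estimator of survey sampling, also used by Angelopoulos et al. (2023).

2. Let $\hat P_i$ be the empirical measure of $S_i$. Using a fixed rule for ties, choose $h_i\in\mathcal H$ to minimize
$$\Phi_i(g)=\max_{g'\in\mathcal H}\Big\{\hat P_i(\ell_g\ell_{g'})+\tilde P\big(\ell_g(1-\ell_{g'})\big)\Big\}.$$

3. Let $\bar h$ be the trimmed vote of $h_1,\dots,h_B$. If $n=0$, skip the first two steps and take $\bar h=0$.

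4. Set aside $n_T=\lfloor m_T/2\rfloor$ target examples, with empirical error $\hat\epsilon_T$. Run the learner of Proposition 2 on the others to obtain $f_T$. Let $\sigma=\sqrt{2\ln(16/\delta)/n_T}$. Return $\hat h=\bar h$ if $n_T=0$ or $\sqrt{\hat\epsilon_T(\bar h)}\le\sqrt{\hat\epsilon_T(f_T)}+2\sigma$. Otherwise return $\hat h=f_T$.

The criterion $\Phi_i$ splits the errors of $g$ into those shared with a rival $g'$ and the rest. It counts shared errors on the voter's own block, which controls overlaps between voters. It counts the rest on the large common sample, which controls disagreements. Both counts must fit within about $\epsilon_S^*$ together, and this constraint produces the maximum over $t$ in $\Psi$.

**Lemma 5** *Let $\Gamma=\epsilon_S^*+\lambda+\Delta+\Psi(\epsilon_S^*,\Delta,\rho)$, and suppose $n\ge k$. With probability at least $1-\delta$ over $S',S'',U$, the conditional distribution of each $h_i$ is $(a,b)$-spread, with $a=(1+3/B)\Gamma+C_Bk/n$ and $b=C_B/n$.*

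*Proof* See Appendix. □

We can now state the main result.

**Theorem 2** *Let $\mathcal H$ have VC dimension at most $d$, and let $\gamma\in(0,1]$ and $\delta\in(0,1)$. For every pair of domains and all sample sizes, with probability at least $1-\delta$,*
$$\epsilon_T(\hat h)\le\min\Big\{\epsilon_T^*+C\sqrt{\frac{\epsilon_T^*k}{m_T}}+\frac{Ck}{m_T},\quad(1+\gamma)\big(\epsilon_S^*+\lambda+\Delta+\Psi(\epsilon_S^*,\Delta,\rho)\big)+\frac{C_\gamma k}{m_S}\Big\}.$$

The proof combines Lemma 5 with Theorem 1 and is given in the Appendix. Since $\epsilon_S^*\le\lambda$, the theorem implies (2) with $\Psi=\Psi(\lambda,\Delta,\rho)$.

A minimum is at most any convex combination of its entries. So for $\gamma\le1/3$, (2) implies (1) for all $\alpha$ at once, up to the constants in the sampling terms and the factor $1+\gamma$ on $\lambda$. If a $\{0,1\}$-valued output is required, rounding $\bar h$ before step 4 at most doubles the second entry.

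As in (1), the divergence can be replaced by an estimate. Let $\hat\Delta$ be its value on the two unlabeled samples. Hoeffding's inequality for a single nearly extremal pair gives $\Delta\le\hat\Delta+\sqrt{\ln(1/\delta)/m'}$ with probability at least $1-\delta$.

## 6 Optimality of the bound

In this section $\lambda$ and $\Delta$ are prescribed numbers. A pair of domains is *admissible* if its combined error is at most $\lambda$ and its divergence is at most $\Delta$. Learners may be randomized, may know both numbers, and may return any predictor.

**Theorem 3** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose $d\ge1/c$, $0<\lambda+\Delta\le c$ and $m_T\le cd/(\lambda+\Delta)$. Then for any $m_S$ and $m'$ there is a class of VC dimension at most $d$ on which every learner, even one that knows $\mathcal D_T$, satisfies*
$$\epsilon_T(\hat h)\ge(1-\gamma)\big(2\lambda+\Delta+\Psi(\lambda,\Delta,\rho)\big)$$
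*with probability at least $1/2$, for some admissible pair with $\epsilon_T^*=0$.*

*Proof* See Appendix. □

Let $\mathcal R$ be the minimax excess error. That is, $\mathcal R$ is the infimum of the numbers $r$ such that every class of VC dimension at most $d$ has a learner with $\Pr[\epsilon_T(\hat h)-\epsilon_T^*>r]\le\delta$ on all admissible pairs. Letting $\gamma$ tend to zero in Theorems 2 and 3 determines it.

**Corollary 1** *Let $\delta<1/2$. If $d\to\infty$, $\lambda+\Delta\to0$, $m_T(\lambda+\Delta)/d\to0$ and $m_S(\lambda+\Delta)/k\to\infty$, then, uniformly in $m'$,*
$$\mathcal R=(1+o(1))\big(2\lambda+\Delta+\Psi(\lambda,\Delta,\rho)\big).$$

Because $\varphi(t,\rho)-t$ is nondecreasing in $t$, the maximum in Definition 4 can be located explicitly:

$$\Psi(\lambda,\Delta,\rho)=\begin{cases}\Delta/2&\text{if }\Delta/2\le\rho,\\ \Delta/2-t^*,\text{ where }\varphi(t^*,\rho)=\Delta/2,&\text{if }\rho<\Delta/2<\varphi(\lambda,\rho),\\ \varphi(\lambda,\rho)-\lambda&\text{if }\varphi(\lambda,\rho)\le\Delta/2.\end{cases}$$

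This has three consequences.

First, unlabeled source data has no first-order value until $u$ reaches about $(2d/\Delta)\ln(1/\Delta)$. Beyond that point it lowers the error from $2\lambda+\frac32\Delta$ toward $2\lambda+\Delta$.

Second, unlabeled target data has no first-order value in the worst case. Our learner does not use it, and Theorem 3 allows an unlimited supply.

Third, without unlabeled data, no learner satisfies a bound of the form $c_1\Delta+c_2\lambda+c_3k/m_S$ with $c_1<3/2$. To see this, take $\lambda=m_T=0$ and $\Delta=\rho$, and let $d$ and $m_S/d$ grow. By Theorem 2, every $c_1>3/2$ is attainable.

Outside the regime of Corollary 1, Theorem 2 still has the optimal order, for every class. This follows from classical arguments (Devroye and Lugosi 1995).

**Theorem 4** *Let $\mathcal H$ have VC dimension $d\ge2$, and let $\delta\le1/16$ and $0\le\eta\le\lambda\le1$. For every learner, even one that knows both marginals, there is an admissible pair with $\epsilon_T^*\le\eta$ on which, with probability greater than $\delta$,*
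$$\epsilon_T(\hat h)-\epsilon_T^*\ge\frac1C\min\Big\{1,\ \sqrt{\frac{\eta k}{m_T}}+\frac k{m_T},\ \lambda+\Delta+\frac k{m_S}\Big\}.$$

*Proof* See Appendix. □

## 7 Conclusion

We found the best guarantee that can be stated in terms of the $\mathcal H\Delta\mathcal H$-divergence and the combined error. It is determined up to constants for all sample sizes, and up to a factor $1+o(1)$ in the regime of Corollary 1. One learner attains it without knowing how the domains are related.

Two questions remain. We do not know the exact constant when $m_S$ or $m_T$ is of order $d/(\lambda+\Delta)$. Also, our voters solve a minimax problem over pairs of hypotheses, and we do not know whether a few calls to ordinary empirical risk minimization would suffice.

## Appendix: Proofs

**Proof of Lemma 2** We use $1\le\theta/(1-e^{-\theta})\le1+\theta$. The first inequality shows that the infimum is at least $t$. For $v\ge t$ we have $K(t,v)=\sup_{\theta>0}\{v(1-e^{-\theta})-\theta t\}$. So $K(t,v)\le\rho$ exactly when $v$ is at most the infimum. This proves the formula, and the listed properties follow from it.

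Restricting $\theta$ to $[\kappa,1/\kappa]$ increases the infimum by a factor of at most $1+\kappa$. Indeed, raising $\theta$ to $\kappa$ decreases the coefficient of $\rho$ and leaves that of $t$ in $[1,1+\kappa]$. Lowering $\theta$ to $1/\kappa$ does not increase the numerator and leaves the denominator in $[1/(1+\kappa),1]$. On this interval, adding $\eta$ to both arguments adds at most $\eta(1+\theta)^2/\theta\le4\eta/\kappa$. □

**Proof of Lemma 3** Draw $BN$ further points and let $M=(B+1)N$. For a disagreement set, write $p$ for its probability, $\hat p$ for its frequency in $U$, and $\bar p$ for its frequency among all $M$ points.

Suppose the conclusion fails for some pair. By homogeneity, its disagreement set has $p>(1+1/B)(\varphi(\hat p,2\rho')+1/M)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). So with conditional probability at least $1/2$,
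$$\bar p\ge(BNp-1)/M>\varphi(\hat p,2\rho').$$

Now condition on the pooled points, so that $U$ is a uniform sample from them without replacement. By Sauer's lemma, the disagreement sets have at most $(eM/d)^{2d}$ traces. Fix one, and let $t$ be the largest possible value of $\hat p$ with $\varphi(t,2\rho')<\bar p$, if there is such a value. By Lemma 2, some $\theta>0$ satisfies $\theta t+2\rho'<\bar p(1-e^{-\theta})$. Exponential moments without replacement are at most those with replacement (Hoeffding 1963, Theorem 4). Therefore
$$\Pr[\hat p\le t]\le\exp\big(N\theta t-N\bar p(1-e^{-\theta})\big)\le e^{-2N\rho'}.$$
The conclusion thus fails with probability at most $2(eM/d)^{2d}e^{-2N\rho'}=\delta$. □

**Proof of Lemma 4** Apply Proposition 1 to the probability measure proportional to $w^2\,d\hat P$. It shows that $\{wF\}$ has a cover in $L_2(\hat P)$ of radius $\varepsilon(\hat Pw^2)^{1/2}$ whose size has logarithm at most $Cd\ln(e/\varepsilon)$. Symmetrization, Dudley's entropy integral and Jensen's inequality give $\mathrm EZ_w\le C\sqrt{dPw^2/n}$.

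Each $wF$ takes values in $[0,1]$ and has variance at most $Pw^2$. So Talagrand's inequality (Massart 2000) gives
$$Z_w\le2\,\mathrm EZ_w+C\sqrt{sPw^2/n}+Cs/n$$
with probability at least $1-e^{-s}$. The first claim follows from the arithmetic-geometric mean inequality. For the second, integrate the tail bound, using $\int_0^\infty\min\{1,e^{s-r}\}\,dr=s+1$. □

**Proof of Lemma 5** Put $\kappa=1/B$ and $\nu=\kappa^2/8$. Since $n\ge k$, we have $u=m_S+m'$ and $n\le(1-\kappa)u\le N\le u$. Let $h$ attain $\epsilon_S^*$, and write $\tau(g,g')=\tilde P(\ell_g(1-\ell_{g'}))$. The function $\ell_g(1-\ell_{g'})+\ell_{g'}(1-\ell_g)$ is the indicator of $g(x)\ne g'(x)$ and does not depend on $y$. Hence
$$\tau(g,g')+\tau(g',g)=\hat\epsilon_U(g,g').\tag{5}$$

*The shared data.* We use five events, each failing with probability at most $\delta/5$. The first is the conclusion of Lemma 3, in which $\rho'\le(1+2\kappa)\rho+C_Bk/n$. The second is $\epsilon_S(f)\le C(\epsilon_S^*+k/n)$, from Proposition 2.

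For the other three, let $F=\ell_h(1-\ell_{g'})$ and $F^f(x,y)=F(x,f(x))$. Let $\hat P_U$ and $\hat P''$ be the empirical measures of $U$ and $S''$. Since $F-F^f$ vanishes where $\ell_f=0$,
$$(\tilde P-P_S)F=(\hat P_U-P_S)F^f+(\hat P''-P_S)(\ell_fF)-(\hat P''-P_S)(\ell_fF^f).$$
Given $f$, each term has the form treated in Lemma 4 as $g'$ varies. The weights are $1[h\ne f]$, $\ell_f\ell_h$ and $\ell_f1[h\ne f]$, and each has second moment at most $C(\epsilon_S^*+k/n)$. Three applications of that lemma, with a small constant multiple of $\nu$, give
$$\tau(h,g')\le P_S\big(\ell_h(1-\ell_{g'})\big)+\nu\epsilon_S^*+C_Bk/n\qquad\text{for all }g'\in\mathcal H.$$

Fix shared data for which all five events hold. Define $Z_w$ using the block $S_i$ and the loss class. The last display implies
$$\Phi_i(h)\le(1+\nu)\epsilon_S^*+Z_{\ell_h}+C_Bk/n.\tag{6}$$

*Source overlap.* Let $\mu$ be the distribution of $h_i$. Fix $G$ with $\mu(G)=e^{-s}$, and let $g,g'$ be independent draws from $\mu(\cdot\mid G)$, independent of $S_i$. Define
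$$w=\mathrm E\,\ell_g,\qquad J=\mathrm EJ_S(g,g')=P_Sw^2,\qquad t=\tfrac12\mathrm E\,\hat\epsilon_U(g,g'),\qquad v=\tfrac12\mathrm E\,\epsilon_S(g,g').$$
The function $w$ does not depend on the realization of $S_i$. By (5), $t=\mathrm E\,\tau(g,g')$. A maximum is at least an average, so every realization of $S_i$ satisfies
$$\hat P_i(w\ell_{h_i})+\mathrm E_{g'}\tau(h_i,g')\le\Phi_i(h_i)\le\Phi_i(h).$$
Replace $\hat P_i$ by $P_S$ at a cost of $Z_w$, and take expectations given $h_i\in G$. By (6) and the second claim of Lemma 4,
$$J+t\le(1+2\nu)\epsilon_S^*+\nu J+C_B(k+s)/n.$$
As $t\ge0$, this yields
$$J+t\le\epsilon_S^*+\eta,\qquad\text{where }\eta=4\nu\epsilon_S^*+C_B(k+s)/n.\tag{7}$$
We take $C_B$ large enough that also $1/N\le\eta$ and $\rho'\le(1+2\kappa)\rho+\eta$.

*Source disagreement.* Let $t_0=\min\{t,\epsilon_S^*\}$. Since $J\ge0$, (7) gives $t\le t_0+\eta$. By Lemma 3, Jensen's inequality and Lemma 2, and because $\kappa\le1/20$,
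$$v\le(1+\kappa)\,\varphi\big(t_0+\eta,(1+2\kappa)\rho+\eta\big)+\eta\le(1+5\kappa)\varphi(t_0,\rho)+5\eta/\kappa.$$
By Definition 4, it follows that
$$\min\{\Delta/2,v\}\le\Psi(\epsilon_S^*,\Delta,\rho)+t_0+3\kappa\Delta+5\eta/\kappa.\tag{8}$$

*Target overlap.* Lemma 1 and Jensen's inequality give $\mathrm EJ_T(g,g')\le J+\lambda+\Delta+\min\{\Delta/2,v\}$. Substituting (7) and (8), and using $t_0\le t$,
$$\mathrm EJ_T(g,g')\le\Gamma+3\kappa\Delta+6\eta/\kappa\le\Gamma+3\kappa(\Delta+\epsilon_S^*)+C_B(k+s)/n.$$
Since $\Delta+\epsilon_S^*\le\Gamma$, this is the required inequality. □

**Proof of Theorem 2** We use four events, each failing with probability at most $\delta/4$. This changes $k$ only by a constant factor.

If $n<k$, the second entry of the minimum is at least 1 for a suitable $C_\gamma$. Otherwise $n\ge m_S/(2B(B+2))$, and the voters are independent and identically distributed given the shared data. Lemma 5 and Theorem 1 then give
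$$\epsilon_T(\bar h)\le\frac{(B+1)(B+3)}{B(B-6)}\,\Gamma+\frac{C_Bk}n\le(1+\gamma)\Gamma+\frac{C_\gamma k}{m_S},$$
because the fraction multiplying $\Gamma$ is at most $1+15/B$ for $B\ge20$. In both cases $\bar h$ satisfies the second bound.

If $n_T=0$, the first entry is at least 1 and we are done. Otherwise $f_T$ satisfies the first bound by Proposition 2. The Chernoff bounds for $[0,1]$-valued variables show that, with probability at least $1-\delta/4$, both $\bar h$ and $f_T$ have $|\sqrt{\hat\epsilon_T}-\sqrt{\epsilon_T}|\le\sigma$.

If $f_T$ is returned, then $\epsilon_T(f_T)\le\epsilon_T(\bar h)$, so both bounds hold. If $\bar h$ is returned, then $\sqrt{\epsilon_T(\bar h)}\le\sqrt{\epsilon_T(f_T)}+4\sigma$. Squaring gives the first bound with a larger $C$. □

**Proof of Theorem 3** Write $\Psi=\Psi(\lambda,\Delta,\rho)$ and $\kappa=\gamma/17$. Fix $q=2^j\ge\kappa^{-2}$ and $s=\lceil2(j+1)/\kappa\rceil$, both depending only on $\gamma$. Let $r=\lfloor d/(s+j+1)\rfloor$. Throughout, $c$ is taken sufficiently small in terms of $\gamma$. In particular $rs\ge(1-\kappa)d$.

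*Parameters.* If $\Psi\le\kappa\Delta$, set $t=v=0$ and $n=1$. Otherwise let $t_0$ attain the maximum in Definition 4, let $v_0=t_0+\Psi$, and set
$$(t,v)=(1-5\kappa)(t_0,v_0),\qquad n=\lfloor1/(2qv)\rfloor.$$
In both cases $t\le\lambda$, $t\le v\le\Delta/2$, and
$$D:=2\lambda+\Delta+v-t\ge(1-5\kappa)(2\lambda+\Delta+\Psi).\tag{9}$$

In the second case $v_0-t_0>2\kappa v_0$, so
$$\rho\ge K(t_0,v_0)\ge\frac{(v_0-t_0)^2}{2v_0}\ge\kappa^2v_0.$$
Thus $1/v\ge\max\{1/c,\kappa^2/\rho\}$. It follows that $n\to\infty$ as $c\to0$, and that $\ln n\ge(1-\kappa)\ln(u/d)$. For the latter, use the second entry of the maximum when $u/d$ exceeds a constant depending on $\gamma$, and the first entry otherwise. With $u'=(1+\kappa)u$, homogeneity of $K$ now gives
$$\frac{u'}{rs}K(t,v)\le\frac{(1+\kappa)(1-5\kappa)}{(1-\kappa)^2}\ln n\le(1-\kappa)\ln n.\tag{10}$$

*The class.* The input space consists of a point $o$, on which every hypothesis is 0, and $r$ disjoint copies of the following structure. There is a *code region* $\mathbb F_2^j$. For each *group* $g\in\mathbb F_2^j$ there are also one *marker* and $s$ rows of $n$ *cells*.

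In each copy, a hypothesis selects a group $g$ and one cell from each of that group's rows. It predicts $\langle g,x\rangle\bmod2$ at a code point $x$. It predicts 1 on the marker of $g$ and on the selected cells, and 0 elsewhere in the copy. A shattered set contains at most $j$ code points and $s+1$ other points from each copy. So the VC dimension is at most $d$.

*The domains.* Draw $h^*$ uniformly from the class. The target spreads mass $2D$ uniformly over the code regions, puts the rest on $o$, and is labeled by $h^*$. Its marginal does not depend on $h^*$.

The source gives mass $(\lambda-t)/r$ to every marker, $t/(rs)$ to every cell selected by $h^*$, and $v/(rs)$ to every other cell. The remaining mass, which does not depend on $h^*$, goes to $o$. All source labels are 0. Both distributions are well defined, because $2D\le1$ and $q\lambda+qnv\le1$.

We have $\epsilon_T(h^*)=0$ and $\epsilon_S(h^*)=\lambda$. To check the divergence, consider two hypotheses within one copy, and multiply all masses by $r$.

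- If they select the same group, their target disagreement is 0 and their source disagreement is at most $2v\le\Delta$.
- If they select different groups, their target disagreement is $D$. At most one of them selects the group of $h^*$. So their source disagreement lies between $2(\lambda-t)+t+v=D-\Delta$ and $2(\lambda-t)+2v\le D$.

Averaging over copies shows that the pair of domains is admissible.

*The source sample hides the group.* Source labels carry no information, so it suffices to consider a learner with $u$ source points. Give it instead a Poisson number of points with mean $u'$. By Chebyshev's inequality this number is at least $u$ except with probability $2/(\kappa^2u)\le1/4$, and in that case we run the learner on the first $u$ points. Given $h^*$, the counts at different inputs are now independent Poisson variables.

An ordinary cell has mean count $\bar v=u'v/(rs)$, and a selected cell has mean count $\bar t=u't/(rs)$. Let $\zeta$ be the total variation distance between a row of ordinary cells and a row with one uniformly selected cell. If $v=0$, then $\zeta=0$.

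Otherwise let $L$ be the likelihood ratio of $\mathrm{Poi}(\bar t)$ to $\mathrm{Poi}(\bar v)$. Under $\mathrm{Poi}(\bar t)$, the variable $\ln L$ has mean $K(\bar t,\bar v)$, which is at most $(1-\kappa)\ln n$ by (10). Its variance is $\bar t\ln^2(\bar v/\bar t)$, read as zero if $\bar t=0$. This is at most $2K(\bar t,\bar v)$, since $e^y-1-y\ge y^2/2$ for $y\ge0$. With $T=n^{1-\kappa/2}$, Chebyshev's inequality gives
$$\mathrm E_{\bar v}\big[L\,1[L>T]\big]=\Pr\nolimits_{\bar t}[L>T]\le\frac8{\kappa^2\ln n}.$$
The likelihood ratio of a row is the average of $n$ independent copies of $L$. Under $\mathrm{Poi}(\bar v)$, the truncated variable $L\,1[L\le T]$ has variance at most $T$. Therefore
$$\zeta=\tfrac12\,\mathrm E_{\bar v}\Big|\frac1n\sum_{i=1}^nL_i-1\Big|\le\sqrt{\frac Tn}+\frac8{\kappa^2\ln n}\le\frac\kappa s.$$

*The error.* Fix a copy, condition on $h^*$ in the other copies, and let $g^*$ be its group in this one. A labeled target example lands in this code region with probability at most $2Dm_T/r\le4cd/r\le\kappa$. The $s$ rows of $g^*$ are within total variation $s\zeta\le\kappa$ of ordinary rows. So, given $g^*$, the data are within total variation $2\kappa$ of a distribution that does not depend on $g^*$.

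Let $\chi(g)$ be the average of $(1-2\hat h(x))(-1)^{\langle g,x\rangle}$ over this code region. Parseval's identity gives $\sum_g\chi(g)^2\le1$, so the average of $|\chi(g)|$ over groups is at most $q^{-1/2}\le\kappa$. Hence $\mathrm E|\chi(g^*)|\le3\kappa$.

The copy contributes exactly $(D/r)(1-\chi(g^*))$ to $\epsilon_T(\hat h)$. By Markov's inequality, the average of $|\chi(g^*)|$ over copies is at most $12\kappa$ with probability at least $3/4$. Allowing for a short Poisson sample, the original learner has $\epsilon_T(\hat h)\ge(1-12\kappa)D$ with probability at least $1/2$. This holds on average over $h^*$, and so for some $h^*$. Inequality (9) completes the proof. □

**Proof of Theorem 4** Let $r=1$ if $\ln(1/\delta)\ge d$, and $r=d-1$ otherwise. Take shattered points $x_0,\dots,x_r$. For $\omega\in\{0,1\}^r$, $p\le1/2$ and $\beta\le1$, let the target put mass $1-p$ on $(x_0,0)$. Let it put mass $p/r$ on each other $x_i$, with label $\omega_i$ with probability $(1+\beta)/2$. The excess error is at least $p\beta V$, where $V=\frac1r\sum_i|\hat h(x_i)-\omega_i|$.

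Suppose the only data depending on $\omega$ are $m$ draws from this distribution, with $mp\beta^2\le k/80$. For vectors differing in one coordinate, the Hellinger affinity of one draw is at least $1-p\beta^2/r$. The two error probabilities of any test between them therefore sum to at least $\frac12e^{-4mp\beta^2/r}\ge\frac12e^{-k/(20r)}$.

If $\ln(1/\delta)\ge d$, some $\omega$ has $\Pr[V\ge1/2]\ge\delta^{1/10}/4>\delta$. Otherwise $r\ge k/4$, so some $\omega$ has $\mathrm EV\ge1/5$ and hence $\Pr[V\ge1/10]\ge1/9>\delta$. In both cases the excess error is at least $p\beta/10$ with probability greater than $\delta$.

If $\eta\ge k/m_T$, take $p=\eta/2$ and $\beta^2=k/(40\eta m_T)$. Let the source equal the target, except that its labels on $x_1,\dots,x_r$ are fair coins. The divergence is zero, the combined error is at most $p\le\eta\le\lambda$, and $m=m_T$. The excess error is of order $\sqrt{\eta k/m_T}\ge k/m_T$, as required.

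If $\eta<k/m_T$, take $\beta=1$, so that $\epsilon_T^*=0$. Take $p=\frac1{160}\min\{1,k/m_T,A\}$, where $A=\max\{\Delta,\lambda,k/m_S\}$. Choose the source as follows.

- If $A=\Delta$, use the point mass at $(x_0,0)$.
- If $A=\lambda$, use fair coins as above.
- If $A=k/m_S$, use the target itself, so that $m=m_S+m_T$.

Each pair is admissible, has marginals that do not depend on $\omega$, and satisfies $mp\le k/80$. The excess error $p/10$ has the stated order. □
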